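\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pmax}{p_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\load}{\mathit{load}}
\newcommand{\benefit}{\mathit{benefit}}
\newcommand{\alg}{\textnormal{\textsc{alg}}}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\pr}{\textnormal{\textsc{pr}}}

\title{A Short Proof for Competitive Path Computation\\ and Function Placement in SDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online routing and processing of requests of unknown duration in
a capacitated network. A request may be kept on standby, but once accepted it
cannot be preempted or rerouted. The main theorem of Even, Medina and
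Patt-Shamir states that, for small demands, an exponential-weights algorithm
earns in every time step a $1/(3\Phi)$ fraction of the fractional optimum.
Here $\Phi=\log_2(3\pmax\bmax+1)$, where $\pmax$ bounds the size of a route
and $\bmax$ bounds the benefits.

We derive this guarantee, with the same constant, from one inequality that
each request satisfies as long as it is served. The same inequality implies
that the capacities are respected. The proof is elementary and uses no earlier
theorem. It assumes a normalization of demands against benefits, which the
original statement omits and without which, as we show, that statement is
false. The normalization is automatic when $\pmax$ bounds the total demand of
a route, as it does in the result on which the original proof rests.
\end{abstract}

\section{Introduction}

A standard way to control admission to a network is to charge for each
resource a price that is exponential in its load. The usual analysis follows
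the prices as they rise. When requests may leave without notice, prices also
fall, and a request that was rightly turned down may later be the only one
worth serving.

Even, Medina and Patt-Shamir~\cite{EMP} address this difficulty for path
computation and function placement in software-defined networks (SDNs). Their
algorithm keeps unserved requests on standby and retries them after every
departure. Their main result~\cite[Theorem~6]{EMP} is a ratio of $3\Phi$ in
each time step, for small demands. It is proved by induction on time. Each
step is simulated by a fresh run of an algorithm for persistent requests,
modified to accept ``preferred paths.'' The guarantee for that run is imported
from~\cite{EMSS,EM}, where it takes a primal-dual argument for the benefit and
a separate inductive argument for the capacities.

\paragraph{Our Contributions.}
We replace both the simulation and the imported theorem by one invariant. On
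each resource, stack the requests being served in order of acceptance, oldest
at the bottom. A request can only move down. Hence it can always afford, up to
a constant factor, the prices that correspond to its own heights
(Lemma~\ref{lem:stack}). For the top request of a stack, this says that the
stack fits within the capacity. Summed over all requests, it bounds the area
under the price curves, and this gives the ratio $3\Phi$
(Theorem~\ref{thm:main}).

As in~\cite{EMP}, demands must be small, routes and retry orders may be chosen
arbitrarily, and the optimum may be fractional and preemptive. We also assume
that demands are normalized against benefits, and we weigh a route by the
demands it makes. Section~\ref{sec:advocacy} explains why the statement
in~\cite{EMP} needs this correction.

\subsection{Previous Work}

\emph{Online Routing Algorithms.}
Exponential weights for throughput maximization are due to Awerbuch, Azar and
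Plotkin~\cite{AAP}. So are normalizations of the kind used here, and the step
that charges the optimum to the final weights (our
Eq.~\eqref{eq:opt}). Buchbinder and Naor~\cite{BN} cast the analysis in
primal-dual form, in which that step is weak duality. Their method is extended
to general allocations in~\cite{EMSS,EM}. Lukovszki and Schmid~\cite{LS} give
a compact version of the argument of~\cite{AAP} for persistent service chains
of unit demand and benefit. It has separate lemmas for feasibility, for the
growth of a potential, and for the optimum.

\emph{Online Knapsack.}
Integrating a price curve over the used capacity is a familiar device in
online knapsack; see Zhou, Chakrabarty and Lukose~\cite{ZCL}. Sun et
al.~\cite{Sun} allow departures, at times that are announced on arrival.

\emph{The Standby Model.}
The closest work is~\cite{EMP} itself. Its simulation already uses the fact
that the load due to older surviving requests cannot grow. What we add is to
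express this fact as a single inequality about the current state, from which
both feasibility and the ratio follow. Our references and corrections concern
the arXiv version of~\cite{EMP}. We have not compared it with the later
versions, titled \emph{On-Line Path Computation and Function Placement in
SDNs}.

\subsection{Advocacy of the Normalization}\label{sec:advocacy}

In~\cite{EMP}, $\pmax$ bounds the length of a route, so $\Phi$ does not depend
on the demands. With this definition and arbitrary small demands, the stated
guarantee is false. No non-preemptive algorithm achieves it, even on a single
link (Section~\ref{sec:lb}).

The discrepancy arises in quoting~\cite[Theorem~2]{EMSS}. There, the quantity
inside the logarithm is the \emph{total demand} of an allocation, and weights
are multiplied by demands. In~\cite{EMP}, the demand factor appears in the
definition of the weight of a realization, but the oracle omits it. With the
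conventions of~\cite{EMSS} restored, we prove the theorem for all small
integer demands (Corollary~\ref{cor:sdn}(a)). We also prove it with the
length-based $\Phi$ of~\cite{EMP} when no demand of a request exceeds its
benefit, and with both that $\Phi$ and the oracle of~\cite{EMP} when each
request has a single demand value and pays per unit of demand
(Corollary~\ref{cor:sdn}(b),(c)).

\section{Request Model and Service Model}

This section recalls the model of~\cite{EMP}.

\subsection{The Physical Network}

The network is an undirected graph $N=(V,E)$. Its nodes and edges are called
\emph{resources}, and $z$ always ranges over $V\cup E$. Resource $z$ has
capacity $c_z>0$.

\subsection{Requests and Their Realizations}

A request $r_j$ offers a positive integer \emph{benefit} $b_j$ for each step
of service. It comes with a directed processing and routing graph
(\pr-graph), whose vertices are a source, a sink, and \emph{actions}. Each
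\pr-vertex has a set of permitted nodes of $N$, and each \pr-edge has a set of
permitted edges. Actions and \pr-edges have nonnegative integer
\emph{demands}.

A \emph{valid realization} selects a simple source-sink path in the
\pr-graph. It places each vertex of that path at a permitted node, and joins
consecutive placements by a simple, possibly empty, path of permitted edges.
Let $\Gamma_j$ be the finite set of valid realizations of $r_j$.

A realization $p$ \emph{uses} an edge whenever it traverses it, and a node
whenever it performs an action there. Let $m_p(z)$ be the number of uses of
$z$, and let $d_{j,p}(z)$ be the sum of their demands. The \emph{length} of
$p$ is $\sum_z m_p(z)$, and its \emph{total demand} is $\sum_z d_{j,p}(z)$.
Let $k$ bound the number of edges of a simple source-sink path in any
\pr-graph. Then $m_p(z)\le k$, and lengths are less than $k|V|$.

\subsection{The Acc/Stdby Service Model}

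In each time step, one request arrives or departs. Between its arrival and its
departure, which is not known in advance, a request is \emph{active}. The
algorithm may accept an active request $r_j$ at any time by choosing some
$p_j\in\Gamma_j$. It must then serve $r_j$ along $p_j$ until $r_j$ departs.

Let $A$ be the set of indices of the active requests being served, and let $L$
be that of the other active requests, which are on \emph{standby}. For
$j\in A$, write $a_j(z)\triangleq d_{j,p_j}(z)$. The \emph{capacity
constraints} require that
\[
  \load(z)\triangleq\frac1{c_z}\sum_{j\in A}a_j(z)
\]
be at most $1$ for every $z$. The benefit of the algorithm in step $t$,
denoted $\benefit_t(\alg)$, is $\sum_{j\in A}b_j$, evaluated after the event
of step $t$ has been handled.

\section{Computation of Light Valid Realizations}

Given resource weights $x_z\ge0$, the \emph{weight} of $p\in\Gamma_j$ is
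\[
  w_j(p)\triangleq\sum_z d_{j,p}(z)\,x_z .
\]
An \emph{oracle} either returns some $p\in\Gamma_j$ with $w_j(p)\le b_j$, or
fails. It may fail only if $w_j(p)\ge b_j$ for all $p\in\Gamma_j$. Thus ties
may be broken either way.

The analysis uses only this specification, which exhaustive search meets. For
an acyclic \pr-graph, a variant of the product network of~\cite{EMP} meets it
in polynomial time. Take a vertex $(u,v)$ for each \pr-vertex $u$ and
permitted node $v$. For each \pr-edge $(u,u')$, join $(u,v)$ to $(u',v')$ by
an arc whose cost is the least weight of routing that \pr-edge from $v$ to
$v'$, plus the weight of performing $u'$ at $v'$ if $u'$ is an action. Weights
are additive, so a shortest path from a source pair to a sink pair gives a
lightest realization.

\section{The Algorithm}

We recall the algorithm in Section~\ref{sec:op} and analyze it in
Section~\ref{sec:analysis}.

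\paragraph{Terminology.}
Fix parameters $\pmax,\bmax\ge1$. The weight of a resource is determined by
its current load:
\begin{equation}\label{eq:x}
  \Phi\triangleq\log_2(3\pmax\bmax+1)\ge2,
  \qquad
  x_z\triangleq\frac{2^{\Phi\cdot\load(z)}-1}{\pmax}.
\end{equation}

\subsection{Algorithm Operation}\label{sec:op}

To \emph{try} $r_j$ is to call the oracle with the current weights. If it
returns $p$, then $j$ moves from $L$ to $A$ with $p_j=p$, and the weights are
updated. Algorithm \alg\ starts with $A=L=\emptyset$ and acts as follows.
\begin{itemize}
\item When $r_j$ arrives, it adds $j$ to $L$ and tries $r_j$.
\item When $r_j$ departs, it deletes $j$ from $A$ or $L$, updates the weights,
  and then tries every standby request, in any order.
\end{itemize}

\subsection{Analysis}\label{sec:analysis}

The benchmark $\opt_f$ is chosen anew in each step. A \emph{fractional
allocation} assigns a number $y_{j,p}\ge0$ to each active request $r_j$ and
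each $p\in\Gamma_j$, such that
\[
  \sum_p y_{j,p}\le1\quad\text{for all }j,
  \qquad
  \sum_{j,p}y_{j,p}\,d_{j,p}(z)\le c_z\quad\text{for all }z.
\]
Let $\benefit_t(\opt_f)$ be the maximum of $\sum_{j,p}y_{j,p}b_j$ over the
fractional allocations of step $t$.

\begin{theorem}\label{thm:main}
Suppose that for every request $r_j$, every $p\in\Gamma_j$, and every $z$ with
$d_{j,p}(z)>0$,
\begin{gather}
  d_{j,p}(z)\le\frac{c_z}{3\Phi}, \tag{S}\label{eq:S}\\
  \frac1{\pmax}\sum_{z'}d_{j,p}(z')\;\le\; b_j\;\le\;\bmax\, d_{j,p}(z).
  \tag{N}\label{eq:N}
\end{gather}
Then \alg\ never violates the capacity constraints, and in every time step
$t$,
\[
  \benefit_t(\alg)\ge\frac1{3\Phi}\cdot\benefit_t(\opt_f).
\]
\end{theorem}

The invariant behind the theorem is proved in Section~\ref{sec:stack}, and the
theorem itself in Section~\ref{sec:proof}. Section~\ref{sec:sdn} restates it
in the terms of~\cite{EMP}.

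\subsubsection{Stacking the Served Requests}\label{sec:stack}

For $j\in A$, define the \emph{height} of $r_j$ on resource $z$ by
\[
  h_j(z)\triangleq\frac1{c_z}\sum_{i\in A,\ i\preceq j}a_i(z),
\]
where $i\preceq j$ means that $i=j$ or that $r_i$ was accepted before $r_j$.

\begin{lemma}\label{lem:stack}
Under \eqref{eq:S} and \eqref{eq:N}, at all times, every $j\in A$ satisfies
\[
  \sum_z a_j(z)\,2^{\Phi h_j(z)}\le3\pmax b_j .
\]
\end{lemma}

\begin{proof}
While $r_j$ is served, the sum defining $h_j(z)$ can only lose terms. It
therefore suffices to consider the moment at which $r_j$ is accepted. At that
moment $h_j(z)$ is the previous load of $z$ plus $a_j(z)/c_z$. By \eqref{eq:x}
and \eqref{eq:S}, $2^{\Phi h_j(z)}\le2^{1/3}(\pmax x_z+1)$, where $x_z$ is the
weight given to the oracle. Hence
\[
  \sum_z a_j(z)\,2^{\Phi h_j(z)}
  \le2^{1/3}\Bigl(\pmax\,w_j(p_j)+\sum_z a_j(z)\Bigr)
  \le2^{1/3}\cdot2\pmax b_j
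  \le3\pmax b_j,
\]
by $w_j(p_j)\le b_j$ and the left inequality of \eqref{eq:N}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
\emph{Capacities.} If $\load(z)>0$, let $j\in A$ be the most recently accepted
request with $a_j(z)>0$. Then $h_j(z)=\load(z)$. By Lemma~\ref{lem:stack} and
the right inequality of \eqref{eq:N},
\[
  2^{\Phi\cdot\load(z)}\le3\pmax b_j/a_j(z)\le3\pmax\bmax<2^\Phi,
\]
so $\load(z)<1$.

\emph{Benefit.} Consider the state at the end of step $t$, and let
$B=\sum_{j\in A}b_j$. For each $z$, the intervals
$\bigl(h_j(z)-a_j(z)/c_z,\;h_j(z)\bigr]$, for $j\in A$, partition
$(0,\load(z)]$. Bounding $2^{\Phi h}$ on each interval by its value at the
right endpoint, and applying Lemma~\ref{lem:stack}, we get
\begin{equation}\label{eq:area}
\begin{aligned}
  \sum_z c_zx_z
  &=\frac{\Phi\ln2}{\pmax}\sum_z c_z\int_0^{\load(z)}2^{\Phi h}\,dh\\
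  &\le\frac{\Phi\ln2}{\pmax}\sum_{j\in A}\sum_z a_j(z)\,2^{\Phi h_j(z)}
  \;\le\;(3\ln2)\,\Phi B .
\end{aligned}
\end{equation}

Every standby request failed its latest try. No departure has occurred since
that try, so no weight has decreased. Thus, with the current weights,
$b_j\le w_j(p)$ for all $j\in L$ and $p\in\Gamma_j$. Every fractional
allocation $y$ therefore satisfies
\begin{equation}\label{eq:opt}
  \sum_{j,p}y_{j,p}\,b_j
  \le B+\sum_{j\in L}\sum_p y_{j,p}\sum_z d_{j,p}(z)\,x_z
  \le B+\sum_z c_zx_z .
\end{equation}
By \eqref{eq:area}, this is at most $(1+3\Phi\ln2)B\le3\Phi B$, because
$3\ln2<2.1$ and $\Phi\ge2$.
\end{proof}

\subsubsection{Application to SDN Requests}\label{sec:sdn}

\begin{corollary}\label{cor:sdn}
Suppose that the demand of every action and \pr-edge is at most
$\min_z c_z/(3k\Phi)$. Then the conclusions of Theorem~\ref{thm:main} hold in
each of the following cases.
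\begin{enumerate}
\item[(a)] $\bmax$ bounds the benefits, and $\pmax$ bounds the total demands
  of valid realizations.
\item[(b)] $\bmax$ bounds the benefits, $\pmax$ bounds the lengths of valid
  realizations, and no action or \pr-edge of any request $r_j$ has demand
  greater than $b_j$.
\item[(c)] $\pmax$ bounds the lengths of valid realizations, all actions and
  \pr-edges of each $r_j$ have a common demand $d_j$, and $b_j=\beta_jd_j$
  with $1\le\beta_j\le\bmax$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:S} follows from $m_p(z)\le k$. The left inequality of
\eqref{eq:N} holds in (a) because $b_j\ge1$. It holds in (b) and (c) because
$p$ makes at most $\pmax$ uses, each of demand at most $b_j$. The right
inequality holds because a positive $d_{j,p}(z)$ is at least $1$ in (a) and
(b), and at least $d_j$ in~(c).
\end{proof}

In case (c), the admission test reads $\sum_z m_p(z)x_z\le\beta_j$. This is
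the test made by the oracle of~\cite{EMP}, which ignores demands, with
$\beta_j$ as the declared benefit. If all requests have the same demand, then
paying $\beta_jd_j$ instead of $\beta_j$ merely rescales the objective. In
that case \cite[Theorem~6]{EMP} holds as printed.

\section{Lower Bound}\label{sec:lb}

This section is not needed for Theorem~\ref{thm:main}. It shows that small
demands alone do not suffice, by adapting the doubling argument of~\cite{AAP}
to a single link.

\begin{theorem}\label{thm:lb}
Let $m\ge1$ be an integer, let $D=2^{m-1}$, and let $c$ be a positive multiple
of $D$. On a single link of capacity $c$, there is a sequence of arrivals with
unit benefits and integer demands in $[1,D]$ for which every non-preemptive
algorithm that respects the capacity earns, in some step $t$, at most
$\frac2m\cdot\benefit_t(\opt_f)$.
\end{theorem}

\begin{proof}
In phase $i=1,\dots,m$, there arrive $c/\delta_i$ requests of demand
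$\delta_i=2^{m-i}$. Let $n_i$ be the number of requests being served at the
end of phase $i$, and let $n_0=0$. Any request accepted during phase $i$ has
demand at least $\delta_i$. Hence
\[
  c\ge\sum_{i=1}^m\delta_i(n_i-n_{i-1})
   =\sum_{i<m}(\delta_i-\delta_{i+1})n_i+\delta_mn_m
   \ge\frac12\sum_{i=1}^m\delta_in_i .
\]
So $n_i\le\frac2m\cdot c/\delta_i$ for some $i$. At the end of phase $i$, the
optimum can earn $c/\delta_i$ by serving that phase alone.
\end{proof}

With the definitions printed in~\cite{EMP}, this instance has
$k=\pmax=\bmax=1$ and $\Phi=2$. Take $m=13$ and let all capacities be $6D$, so
that the small-demand hypothesis holds. Whether or not its oracle accounts for
demands, the algorithm accepts only when the load is at most $1/2$, and so it
respects the capacity. In some step it therefore earns at most $2/13<1/6$ of
the optimum, contrary to the literal statement of~\cite[Theorem~6]{EMP}. On
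the other hand, for large enough capacities, Corollary~\ref{cor:sdn}(a) with
$\pmax=D$ gives the ratio $3\log_2(3D+1)$. This matches Theorem~\ref{thm:lb}
up to a constant factor.

The demand factor in $w_j(p)$ is needed as well, even under \eqref{eq:S} and
\eqref{eq:N}. Take one link $e$ of large capacity $c$, with $\pmax=1$ and all
benefits equal to $\bmax=32$. Suppose that requests are accepted exactly when
$x_e\le32$. Issue requests of demand $32$ until one fails. At that point
$2^{\Phi\cdot\load(e)}\le2^{1/3}\cdot33<2^\Phi$, so the benefit is at most
$c$. Now issue $c$ requests of demand $1$. All of them fail, while the optimum
becomes $32c$, and $32>3\log_297=3\Phi$.

\end{document}
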